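# On the Least Possible Leakage of Invertible Masks in Triple Matrix-Masking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In triple matrix-masking, each of $n$ participants appends $p_2$ noise variables to $p_1$ responses and multiplies the record by a common secret matrix. We ask how little the masking service provider can be made to learn, beyond the published data, when the mask may follow any distribution on the invertible matrices. We assume $p_1+p_2\ge n$ and allow the mask to be tuned to the data covariance. For centered Gaussian data, the leaked mutual information can be made arbitrarily small if and only if $p_2\ge n-1$. We determine within a factor of two its infimum over all masks and all data-independent noise of full rank, and we find the exact limit when $n$ grows with $p_1$ and $n-p_2$ fixed. With Gaussian noise, the same limit governs what is learned about the ownership of records in any centered data set of full rank. For square masks without noise and with condition number at most $\kappa$, the least Fisher information is asymptotically $(n^3/3)(1+\pi^2/\log^2\kappa)$.

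*Key words and phrases:* matrix masking, privacy-preserving data collection, information leakage.

## 1. Introduction

Multiplying by a secret invertible matrix is a common way to disguise data while allowing linear computations on it. The triple matrix-masking (TM²) procedure of Wu et al. [2017] uses such a mask to hide responses from a masking service provider. Over a finite field, a uniformly distributed invertible mask hides a data matrix of full row rank completely. The real invertible matrices carry no uniform probability distribution.

Ding, Miao and Wu [2020] met this difficulty in their analysis of TM². They call a procedure *strong collection obfuscating* if no party's view changes the support, or the posterior distribution, that the published data already imply. They showed that invertible masks satisfy the support requirement when the padded data matrix has full row rank. Lacking a suitable distribution for such masks, they treated the posterior requirement with orthogonal masks, under a condition that needs at least $n$ noise variables for $n$ participants.

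The absence of a uniform distribution does not settle the matter. The real line has none either, yet wide additive noise hides a bounded number as well as desired. We therefore ask how much information the *best* invertible mask must leak, and how this depends on the number of noise variables.

Earlier work treats related questions. Laud and Pankova [2015] give possibility and impossibility results for making real matrices indistinguishable by affine transformations. Zhou et al. [2009] bound the information revealed by a Gaussian left mask, and Ding et al. [2022] study the differential privacy of an orthogonal left mask combined with noise. Cohen et al. [2026] find asymptotically optimal additive masks of limited rank over finite fields. In ergodic theory, Sayag and Shalom [2022] study how close to invariant a probability measure on a countable group can be, and compute the answer for free groups. Our starting idea, that the triangular factor of a matrix can be randomized away while its flag of column spans cannot, comes from the boundary theory of Furstenberg [1963]. We know of no earlier determination of the least leakage of real masks combined with noise variables.

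For centered Gaussian data, we prove that $n-1$ noise variables are necessary and sufficient for arbitrarily small leakage. With fewer, the least leakage lies between an explicit sum of chi-square divergences and the first half of that sum. The natural design, which keeps noise and data apart, approaches the full sum. It is not optimal in large studies: mixing the data gradually into the noise removes the second half of the terms. We extend this limit to non-Gaussian data with Gaussian noise. For square masks without noise, we also find the asymptotic cost of numerical stability.

Section 2 describes the procedure and defines leakage. Section 3 gives the results, and Section 4 discusses their scope. The longer proofs are in the appendices.

## 2. The Masked Data Collection Procedure and Its Leakage

The responses form an $n\times p_1$ matrix $X_1$ and the noise forms an $n\times p_2$ matrix $X_2$. Write $X=(X_1,X_2)$ and $p=p_1+p_2$. Let $\pi_0$ be the uniform distribution on the orthogonal group $\mathcal O_n$.

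**Step 1.** The data collector draws an invertible $p\times p$ matrix $B$ and gives it to the participants.

**Step 2.** The participants send the rows of $M_R=XB$ to the masking service provider.

**Step 3.** The provider draws $A_2\sim\pi_0$ and sends $A_2XB$ to the collector.

**Step 4.** The collector removes $B$ and the noise columns, draws $A_1\sim\pi_0$, and publishes $M_L=A_1A_2X_1$.

### 2.1. Setup of the Privacy Analysis

As in Ding, Miao and Wu [2020], we assume $p\ge n$. Put
$$m=n-p_2,\qquad d=p-n=p_1-m\ge0 .$$

**Definition 2.1.** A *design* is a distribution for $(X_2,B)$, independent of $X_1$, under which $B$ is invertible and $X_2$ has full rank. It has *Gaussian noise* if $X_2$ has i.i.d. $N(0,\sigma^2)$ entries independent of $B$. Its *leakage* is the conditional mutual information
$$\ell=I(X_1;M_R\mid M_L).$$

Strong collection obfuscation requires $\ell=0$. Let $S=X_1^TX_1$. Given $S$, the matrix $M_L$ is uniform on the orbit $\mathcal O_nX_1$ and independent of $(X_1,M_R,A_2)$. Hence $\ell=I(X_1;M_R\mid S)$, and knowing $A_2$ adds nothing.

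By *Gaussian data* we mean i.i.d. $N(0,\Omega)$ rows with $\Omega$ positive definite. For such data, $\mathcal L(n,p_1,p_2)$ denotes the infimum of $\ell$ over all designs. Since $\Omega^{1/2}$ and $\sigma$ can be absorbed into $B$, we take $\Omega=I$ and $\sigma=1$.

## 3. Theoretical Analysis of Invertible Masks

### 3.1. Notations and Technical Preliminaries

Logarithms are natural, $D$ is Kullback–Leibler divergence, and $\gamma$ is the standard Gaussian law on matrices of the relevant size. We use the chain rule, convexity, data processing and joint weak lower semicontinuity of $D$. We also use
$$D(P\|\mu)\ge \mathbb E_P\log\varphi\quad(\varphi\ge0,\ \mathbb E_\mu\varphi=1),\qquad I(X;M)\le\mathbb E\,D(P_{M|X}\|\mu),\tag{3.1}$$
valid for any probability measure $\mu$ [Polyanskiy and Wu, 2025].

If the first $n$ columns of an $n\times p$ matrix $M$ are independent, Gram–Schmidt gives $M=Q(M)R(M)$. Here $Q(M)\in\mathcal O_n$, and $R(M)=(r_{ij})$ is upper trapezoidal with positive diagonal. The first lemma says that a mask can hide almost everything except $Q(M)$.

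**Lemma 3.1.** *There are random invertible $p\times p$ matrices $T_L$, $L\ge1$, such that for every pair $(X_1,M)$ independent of $T_L$, with $M$ as above,*
$$I(X_1;MT_L)\le \mathbb E\,D(P_{Q(M)|X_1}\|\pi_0)+C_pL^{-2}\,\mathbb E\,b(M),$$
*where $b(M)=1+\sum_i\log^2r_{ii}+\log^2(1+\|M\|)$.*

The proof is in Appendix A.

Let $q_1,\dots,q_n$ be the columns of $Q=Q(XB)$, and let $Y$ have rows
$$y_j=X_1^Tq_{n+1-j},\qquad j=1,\dots,n.$$
Thus $Y$ is the data expressed in a basis that the provider can compute.

Suppose both data and noise are Gaussian. With $O=Q(B)$ we have $Q=Q(XO)$. By the Bartlett decomposition [Muirhead, 1982], $Q$, $R(XO)$ and $O$ are independent and $Q\sim\pi_0$. The entries of $R(XO)$ are independent, with $r_{ii}\sim\chi_{n+1-i}$ and standard Gaussian entries above the diagonal.

Let $o_1,\dots,o_p\in\mathbb R^{p_1}$ be the rows, from the bottom up, of the first $p_1$ columns of $O^T$. Then
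$$y_j=\chi_j\,o_{d+j}+\sum_{i<d+j}g_{ji}\,o_i,\qquad \sum_{i=1}^po_io_i^T=I,\tag{3.2}$$
where the chi variables $\chi_j$ and standard Gaussians $g_{ji}$ are independent of each other and of $(o_i)$.

Every random family with $\sum o_io_i^T=I$ arises from some $O$. Since $Q$ is uniform and independent of $Y$,
$$\mathbb E\,D(P_{Q|X_1}\|\pi_0)=I(X_1;Q)=D(P_Y\|\gamma).\tag{3.3}$$
Lemma 3.1, applied to the masks $OT_L$ with $L\to\infty$, now gives
$$\mathcal L(n,p_1,p_2)\le D(P_Y\|\gamma)\quad\text{for every such family }(o_i).\tag{3.4}$$

For $m\ge1$, put $h=\lfloor m/2\rfloor$, $\lambda(a)=\mathbb E\log\chi^2_a$, and
$$\Lambda_k=\sum_{j=1}^kD\big(\chi^2_{p_1-m+j}\,\big\|\,\chi^2_{p_1+1-j}\big),\qquad 0\le k\le m .$$
With $\psi$ the digamma function, the terms are given by
$$D(\chi^2_a\|\chi^2_b)=\log\frac{\Gamma(b/2)}{\Gamma(a/2)}-\frac{b-a}2\,\psi(a/2)=\int_{a/2}^{b/2}\Big(\frac b2-t\Big)\psi'(t)\,dt.\tag{3.5}$$

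Let $\Delta_j$ be the Gram determinant of $y_1,\dots,y_j$, with $\Delta_0=1$, and let $\rho_j=\Delta_j/\Delta_{j-1}$. Writing $f_a$ for the $\chi^2_a$ density, define
$$\varphi_k=\prod_{j\le k}\frac{f_{d+j}(\rho_j)}{f_{p_1+1-j}(\rho_j)}=\text{const}\cdot\prod_{j\le k}\rho_j^{-(m+1-2j)/2}.$$
Under $\gamma$, the $\rho_j$ are independent $\chi^2_{p_1+1-j}$ variables. So $\varphi_k\gamma$ is a probability law, and $D(\varphi_k\gamma\|\gamma)=\Lambda_k$.

**Lemma 3.2.** *(a) If $o_1,\dots,o_{d+k}$ in (3.2) form a uniformly random orthonormal frame, then $(y_1,\dots,y_k)$ has law $\varphi_k\gamma$.*

*(b) If any random rows $y_j$ satisfy*
$$\mathbb E\log\Delta_j\le\sum_{i\le j}\lambda(d+i)\tag{3.6}$$
*for all $j\le h$, then $D(P_Y\|\gamma)\ge\Lambda_h$. If equality holds for all $j\le m$, then $D(P_Y\|\gamma)\ge\Lambda_m$.*

*Proof.* (a) Condition on the frame and on $y_1,\dots,y_{j-1}$, which lie in the span of $o_1,\dots,o_{d+j-1}$. The projection of $y_j$ on the span of its predecessors is standard Gaussian. Its squared residual is an independent $\chi^2_d+\chi^2_j$ variable. After averaging over the frame, the direction of the residual is uniform by rotation invariance. This is also the conditional law of $y_j$ under $\varphi_k\gamma$.

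(b) The numbers $(m+1-2j)/2$ are positive and decreasing for $j\le h$. Hence $\log\varphi_h$ is a constant minus a positive combination of $\log\Delta_1,\dots,\log\Delta_h$. Under $\varphi_h\gamma$, (3.6) is an equality. Therefore $\mathbb E\log\varphi_h\ge\Lambda_h$, and (3.1) applies. In the equality case, $\mathbb E\log\varphi_m=\Lambda_m$. □

### 3.2. The Number of Noise Variables Needed

The next lemma shows that no choice of noise distribution avoids (3.6). Call $B$ *generic* if it has been multiplied on the right by an independent uniform orthogonal matrix. The provider can perform this multiplication, so lower bounds need only be proved for generic masks.

**Lemma 3.3.** *For Gaussian data, $1\le m\le p_1$, and any design with a generic mask, (3.6) holds for all $j\le m$. It holds with equality if $p_2=0$.*

The proof is in Appendix B.

**Theorem 3.4.** *Assume Gaussian data and $p\ge n$. Then $\mathcal L(n,p_1,p_2)=0$ if and only if $p_2\ge n-1$. If $m=n-p_2\ge2$, then*
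$$0<\Lambda_h\le\mathcal L(n,p_1,p_2)\le\Lambda_m\le2\Lambda_h,$$
*and $\mathcal L=\Lambda_m$ when $p_2=0$.*

*Proof.* For the upper bound, let $o_1,\dots,o_{p_1}$ be a uniform orthonormal basis and let the other $o_i$ vanish. By (3.2), the rows $y_j$ with $j>m$ are standard Gaussian and independent of the earlier rows. Thus (3.4) and Lemma 3.2(a) give $\mathcal L=0$ for $m\le0$ and $\mathcal L\le\Lambda_m$ for $m\ge1$. For $m=1$ this bound is zero.

For the lower bound, take a generic mask and an independent $P\sim\pi_0$. The matrix $PX_1$ is Gaussian and independent of $P$, so
$$\ell=I(PX_1;PM_R\mid S,P)\ge I(PX_1;PM_R\mid S)\ge I(PX_1;PQ\mid S).$$
Now $PQ$ is uniform and independent of $Y$, hence of $S=Y^TY$. The last quantity therefore equals $I(PX_1;PQ)=D(P_Y\|\gamma)$. Lemmas 3.3 and 3.2(b) bound it below by $\Lambda_h$, and by $\Lambda_m$ when $p_2=0$.

Finally, $\psi'$ is positive and decreasing, so (3.5) gives $0<D(\chi^2_b\|\chi^2_a)\le D(\chi^2_a\|\chi^2_b)$ for $a<b$. Pairing the terms $j$ and $m+1-j$ gives $\Lambda_h<\Lambda_m\le2\Lambda_h$. □

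### 3.3. Exact Leakage in Large Studies

The design just used places all the noise before the data. The next theorem shows that it can be improved, down to the lower bound.

**Theorem 3.5.** *For fixed $2\le m\le p_1$,*
$$\lim_{n\to\infty}\mathcal L(n,p_1,n-m)=\Lambda_h=\sum_{j=1}^{\lfloor m/2\rfloor}D\big(\chi^2_{p_1-m+j}\,\big\|\,\chi^2_{p_1+1-j}\big).$$
*Designs with Gaussian noise approach this limit.*

The proof is in Appendix C. After the first $h$ rows, we choose each $o_{d+j}$ so that $y_j$ is exactly standard Gaussian. The constraint $\sum o_io_i^T=I$ forces this process to stop with a few non-Gaussian rows, which we conceal by stopping at a random time.

The same constant applies beyond Gaussian data. After publication, the provider's prior is concentrated on one orbit, so we state the result for such priors.

**Theorem 3.6.** *Fix $2\le m\le p_1$ and use $n-m$ Gaussian noise variables. Let $X_1$ have a prior concentrated on $\{x:x^Tx=S_n\}$, with $S_n$ positive definite.*

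*(a) Suppose that two independent draws from the prior satisfy $S_n^{-1/2}X_1^TX_1'S_n^{-1/2}\to0$ in probability. Then $\liminf_n\ell\ge\Lambda_h$ for every sequence of masks.*

*(b) Given $\Omega$ positive definite and $c,\eta>0$, there are masks such that, for all large $n$, $\ell\le\Lambda_h+\eta$ for every such prior with $\|S_n-n\Omega\|\le c\sqrt n$.*

The proof is in Appendix D.

**Remark 1.** (Ownership of records) Take any data sets of rank $p_1$ with zero column sums, and assign their rows to the participants by a uniform permutation $\Pi$. For centered unit vectors $a,b$, we have $\mathbb E(a^T\Pi b)^2=1/(n-1)$, so (a) applies. Part (b) applies after multiplying by $(S_n/n)^{-1/2}$. If the mask may depend on $S_n$, the least information leaked about who owns which record thus tends to $\Lambda_h$.

**Remark 2.** (Narrowest mask) When $p=n$, we have $m=p_1$. For $p_1=2$, $\Lambda_h\approx0.409$ and $\Lambda_m=\log2$. As $p_1\to\infty$, Stirling's formula gives
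$$\Lambda_h\sim\frac{p_1^2}2\int_0^{1/2}\Big[(1-x)\log\frac{1-x}x-(1-2x)\Big]dx=\frac{\log2}4\,p_1^2 .$$
The limiting leakage is then about $p_1^2/4$ bits.

### 3.4. Extension to Well-Conditioned Masks

The masks of Lemma 3.1 are badly conditioned. We now find the cost of bounding the condition number, when $p_2=0$ and leakage is measured locally.

Let $2\le n\le p$ and let $X$ have rank $n$. Write $X=\Sigma^{1/2}U$ with $\Sigma=XX^T$. For a symmetric traceless $n\times n$ matrix $H$, perturb the data to $X_{tH}=\Sigma^{1/2}e^{tH}U$. Define
$$\mathcal J(X,B)=\sum_H\liminf_{t\to0}\frac4{t^2}\int\Big(\sqrt{dP_{X_{tH}B}}-\sqrt{dP_{XB}}\Big)^2,$$
where $H$ runs over a Frobenius-orthonormal basis of such matrices. For regular models this is the trace of the Fisher information. Put $c_n=(n^3-n)/3$.

**Theorem 3.7.** *Let $p_2=0$ and $1<\kappa<\infty$. If the condition number of $B$ is at most $\kappa$ almost surely, then for every $X$ of rank $n$,*
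$$\mathcal J(X,B)\ge c_n\Big(1+\frac{\pi^2}{\log^2\kappa}\Big).$$
*If $p=n$, one such mask attains this bound for all $X$ up to a factor $1+C\sqrt{(\log n)/n}$, where $C$ is an absolute constant.*

The proof is in Appendix E. The mask has uniform singular vectors, and its log singular values follow a circular ensemble [Dyson, 1962] on a circle of circumference $\log\kappa$.

For comparison, a square mask with i.i.d. Gaussian entries has $\mathcal J=n(n-1)(n+2)\sim3c_n$. For large $n$, our mask with $\kappa=10$ already does better.

## 4. Discussions and Conclusions

For Gaussian data and $2\le n-p_2\le p_1$, invertible masks can satisfy the support requirement of strong collection obfuscation. Theorem 3.4 shows that they cannot approximate the posterior requirement arbitrarily well, whatever the distributions of mask and noise. The unavoidable loss is nevertheless bounded by a function of $p_1$ alone, however many people take part.

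The exact limit is proved for fixed $p_1$. For finite $n$ and $0<p_2<n-1$, we determine the optimum only within a factor of two. Theorem 3.7 is shown to be sharp only for square masks without noise, and the tradeoff between conditioning and leakage with noise variables remains open. Throughout, we assume exact arithmetic and parties that follow the protocol without colluding. Our leakage excludes any disclosure caused by the published matrix itself.

## Appendix A. Proof of Lemma 3.1

Let $T_L=\operatorname{diag}(e^{\xi_i})\,N$, where $\xi_i=-iL^2+Lz_i$ with $z$ standard Gaussian. The matrix $N$ is independent of $z$ and unit upper triangular, with i.i.d. standard Cauchy entries above the diagonal.

Fix $M$, and complete $R(M)$ to a $p\times p$ triangular matrix $\tilde R=(r_{ij})$ by appending the rows $(0,I_d)$. Then
$$\tilde RT_L=\operatorname{diag}(r_{ii}e^{\xi_i})\,(I+E)N,$$
where $E$ is strictly upper triangular with $E_{ij}=(r_{ij}/r_{ii})e^{\xi_j-\xi_i}$.

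Given $\xi$, the map $N\mapsto(I+E)N$ has Jacobian one. The chain rule and the inequality $1+(x+y)^2\le(1+x^2)(1+|y|)^2$ give
$$D(P_{\tilde RT_L}\|P_{T_L})\le\sum_i\frac{\log^2r_{ii}}{2L^2}+2\sum_{i<j}\mathbb E\log\big(1+|(EN)_{ij}|\big).$$
For $j>i$ we have $\xi_j-\xi_i\le-L^2/2+2\|z\|_\infty^2$. So $|(EN)_{ij}|\le e^{x-L^2/2}$, where
$$x=\log(1+\|M\|)+\max_i|\log r_{ii}|+2\|z\|_\infty^2+\log\sum_{k,l}|N_{kl}|.$$
Considering $x\le L^2/4$ and $x>L^2/4$ separately shows that $\log(1+e^{x-L^2/2})\le C(1+x^2)/L^2$. The divergence is therefore at most $C_pb(M)/L^2$.

Now let $M$ be random. Given $X_1$, compare the law of $(Q(M),\tilde RT_L)$ with $\pi_0\otimes P_{T_L}$. By the chain rule and convexity, the expected divergence is at most the bound in the lemma. Since $MT_L=Q(M)(I_n,0)\tilde RT_L$, data processing and (3.1) finish the proof. □

## Appendix B. Proof of Lemma 3.3

Write $v(C)=\log\det(C^TC)$, with $v=0$ for an empty matrix. Suppose $C$ is $n\times k$ of rank $k\le n-1$, and $Z_0$ has i.i.d. centered Gaussian rows with any covariance. We claim that
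$$\mathbb E\,v(C+Z_0)\ge v(C).\tag{B.1}$$
After a right rotation, $Z_0$ has independent isotropic columns, which we add one at a time. As a function of one column, $v$ is a constant plus twice the log distance to a subspace of codimension at least two. This function is subharmonic, which proves (B.1).

Condition on $(X_2,B)$ and fix $j\le m$. Let $F$ be the span of the first $n-j$ columns of $B$. By genericity, $F$ projects onto the noise coordinates $\mathbb R^{p_2}$, so $F\cap\mathbb R^{p_1}$ has dimension $m-j$. Let $E$ be an orthonormal basis of this intersection. Let $E_\perp$, with $d+j$ columns, be one of its complement in $\mathbb R^{p_1}$.

Put $Z=X_1E_\perp$. For some fixed matrix $K$, the space $XF$ is spanned by the columns of $(X_1E,\;X_2+ZK)$. Its orthogonal complement has basis $U=(q_n,\dots,q_{n+1-j})$. As $U^TX_1E=0$, we have $\Delta_j=\det(U^TZZ^TU)$.

Take a $(d+j)\times j$ matrix $G$ with orthonormal columns, and set $C=X_2+Z(I-GG^T)K$. The base-times-height formula, followed by column operations, gives
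$$v(U^TZG)+v(X_1E,\,X_2+ZK)=v(X_1E,\,X_2+ZK,\,ZG)=v(X_1E,\,C,\,ZG).$$
The matrices $X_1E$, $ZG$ and $C$ are independent, and the first two are standard Gaussian. Adjoining Gaussian columns one at a time yields
$$\mathbb E\,v(X_1E,C,ZG)=\mathbb E\,v(C)+\sum_{i=1}^m\lambda(i),$$
$$\mathbb E\,v(X_1E,X_2+ZK)=\mathbb E\,v(X_2+ZK)+\sum_{i=j+1}^m\lambda(i).$$
These expectations are finite by (B.1). Since $X_2+ZK=C+(ZG)G^TK$, (B.1) also gives $\mathbb E\,v(X_2+ZK)\ge\mathbb E\,v(C)$. Hence
$$\mathbb E\,v(U^TZG)\le\sum_{i\le j}\lambda(i),\tag{B.2}$$
with equality when $p_2=0$.

Finally, let $G$ be uniform. For a $j\times(d+j)$ matrix $W$ of rank $j$, rotation invariance gives $\mathbb E_G\,v(WG)=\log\det(WW^T)+c$, with $c$ independent of $W$. Taking $W$ Gaussian shows $c=\sum_{i\le j}[\lambda(i)-\lambda(d+i)]$. Averaging (B.2) over $G$ proves (3.6). □

## Appendix C. Proof of Theorem 3.5

By Theorem 3.4 and (3.4), it suffices to construct families $(o_i)$ with $D(P_Y\|\gamma)\to\Lambda_h$. Put $r=m-h$, so that $r\le h+1$.

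*The construction.* Take a uniform orthonormal basis of $\mathbb R^{p_1}$. Use its first $d+h$ vectors as $o_1,\dots,o_{d+h}$, and its other $r$ vectors as the columns of $C_h$. For $j>h$, let $\theta_j$ consist of the first $r$ coordinates of an independent uniform unit vector in $\mathbb R^j$. Set
$$o_{d+j}=C_{j-1}\theta_j,\qquad C_j=C_{j-1}(I-\theta_j\theta_j^T)^{1/2}.$$
Then $V_j:=C_jC_j^T=I-\sum_{i\le d+j}o_io_i^T$. Since $\chi_j\theta_j\sim N(0,I_r)$, formula (3.2) shows that, given all earlier variables, $y_j$ is centered Gaussian with covariance $V_{j-1}+(I-V_{j-1})=I$.

To stop at a time $J$ with $m\le J\le n-r$, let $o_{d+J+1},\dots,o_{d+J+r}$ be the columns of $C_J$, and let all later $o_i$ vanish. Then $\sum o_io_i^T=I$. The rows after $J+r$ are again standard Gaussian and independent of the past.

Let $P_J$ be the resulting law of $Y$, and let $\mu=\varphi_h\gamma$ on all $n$ rows. By Lemma 3.2(a), $P_J$ and $\mu$ have the same successive conditional laws, except in the block of rows $J+1,\dots,J+r$.

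*Control of this block.* Condition on $(o_i)$, the earlier rows and $\chi_{J+1},\dots,\chi_{J+r}$. The block consists of independent Gaussian vectors with means $\chi_{J+i}C_Je_i$ and covariances between $I-V_m$ and $I$. Its conditional density $\zeta_J$ relative to the standard Gaussian therefore satisfies
$$\log^+\zeta_J\le\frac12\sum_{i=1}^r\|y_{J+i}\|^2-\frac r2\log\det(I-V_m).\tag{C.1}$$
We show that the right side is uniformly integrable in $J$.

For a unit vector $a$, each step multiplies $a^TV_{j-1}a$ by an independent $\mathrm{Beta}(\frac{j-1}2,\frac12)$ variable. Thus
$$\mathbb E(a^TV_Ja)^2\le\prod_{j=h+1}^J\frac{(j-1)(j+1)}{j(j+2)}=\frac{h(h+2)}{J(J+2)}.$$
It follows that $\mathbb E\|y_{J+i}\|^4$ is bounded in $J$.

Next, $\det(I-V_m)$ is the product over $h<j\le m$ of the squared distance from $o_{d+j}$ to the span of its predecessors. Choose a unit vector $a$ orthogonal to that span. Then $\|C_{j-1}^Ta\|=1$, and the distance is at least $|a^TC_{j-1}\theta_j|$. This is distributed as the absolute value of one coordinate of $\theta_j$, whose logarithm is integrable. So $I-V_m$ is nonsingular almost surely, and (C.1) is uniformly integrable.

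Let $Z_J=dP_J/d\mu$. The function $x\log(1+\epsilon x)$ is convex, so data processing gives
$$\sup_J\mathbb E_{P_J}\log(1+\epsilon Z_J)\le\sup_J\mathbb E\log(1+\epsilon\zeta_J)\longrightarrow0\quad(\epsilon\to0).\tag{C.2}$$

*Random stopping.* Choose $J$ uniformly among the $K$ times $m,m+r,\dots,m+(K-1)r$, where $K=\lfloor(n-m)/r\rfloor$. Call the mixture law $\bar P$.

The density $Z_J$ depends only on the first $J+r$ rows, and $\mathbb E_\mu[Z_J\mid y_1,\dots,y_J]=1$. Hence $\mathbb E_{P_J}Z_{J'}=\mathbb E_\mu Z_JZ_{J'}=1$ for distinct times $J,J'$ in our list.

Apply $x+y\le(1+x/\epsilon)(\epsilon+y)$ with $x=Z_J/K$, $y=K^{-1}\sum_{J'\ne J}Z_{J'}$ and $\epsilon=K^{-1/2}$. Jensen's inequality and (C.2) give
$$D(\bar P\|\mu)\le\log(1+\epsilon)+\max_J\mathbb E_{P_J}\log(1+\epsilon Z_J)\longrightarrow0 .$$
Since $D(\bar P\|\gamma)=\Lambda_h+D(\bar P\|\mu)$, the theorem follows. □

## Appendix D. Proof of Theorem 3.6

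Let $W$ be a uniform $n\times N$ orthonormal frame, with $N$ fixed and $n\ge N+p_1$. If $X_1^TX_1=S_n$, then $W^TX_1$ has density
$$k_n\det(S_n/n)^{-N/2}\det(I-xS_n^{-1}x^T)^{(n-N-p_1-1)/2}$$
on $\{xS_n^{-1}x^T\prec I\}$, where $k_n\to(2\pi)^{-Np_1/2}$ [Eaton, 1989, Chapter 7].

Suppose $\|S_n-nI\|\le c\sqrt n$. The ratio of this density to that of $\gamma$ tends to one pointwise, uniformly in $S_n$. It is also uniformly bounded for large $n$. Indeed, $\log\det(I-A)\le-\operatorname{tr}A-(\operatorname{tr}A)^2/(2N)$ bounds the ratio by $C\exp(C\|x\|_F^2/\sqrt n-\|x\|_F^4/(Cn))$.

*Part (b).* We may take $\Omega=I$. By Appendix C, choose $N$ and an orthogonal mask for $N$ participants with $D(P_Y\|\gamma)\le\Lambda_h+\eta/2$. In that problem, let $\Phi(x)=D(P_{Q|X_1=x}\|\pi_0)$. By (3.3), $\mathbb E_\gamma\Phi\le\Lambda_h+\eta/2$.

For $n$ participants, let $O$ place $n-N$ noise columns first and apply the chosen mask to the remaining columns. Complete the Gram–Schmidt basis $Q'$ of those first columns to a uniform orthogonal matrix $(Q',W)$. Then $Q(XO)=(Q',W\bar Q)$, where $\bar Q$ is the output of the smaller problem with data $W^TX_1$.

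A uniform $\bar Q$ would make $Q(XO)$ uniform. Hence, for each $X_1$ on the orbit,
$$D(P_{Q(XO)|X_1}\|\pi_0)\le\mathbb E_W\Phi(W^TX_1)\longrightarrow\mathbb E_\gamma\Phi,$$
uniformly by dominated convergence. For each large $n$, the bounded density ratio also bounds $\mathbb E\,b(XO)$ uniformly over the priors. Lemma 3.1, with $L$ large enough, proves (b).

*Part (a).* We may take $S_n=nI$ and $B$ generic. Put $U=(q_n,\dots,q_{n+1-h})$, and now let $Y=U^TX_1$ denote only the first $h$ rows. With $X_1'$ an independent draw from the prior, data processing gives
$$\ell\ge D\big(P_{U^TX_1}\,\|\,P_{U^TX_1'}\big).\tag{D.1}$$

Consider the first law. Condition on $B$ and put $N=h+p_1$. The span of the first $n-h$ columns of $B$ contains a subspace of the noise coordinates of dimension $n-N$. Let $W$ be a uniformly chosen orthonormal basis for the orthogonal complement of its image under $X_2$.

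Then $W$ is uniform and independent of $X_1$, and $W^TX_2$ is independent of $(W,X_1)$. The last $h$ Gram–Schmidt residuals can be computed after projecting by $W^T$, so $Y$ is a function of $(W^TX_1,W^TX_2,B)$. The law of $W^TX_1$ tends to $\gamma$ in total variation. Thus the law of $Y$ is within $o(1)$, in total variation, of its law under Gaussian data, uniformly in the mask.

Under Gaussian data, (3.2) expresses $Y$ as a coefficient matrix of fixed law times a matrix of operator norm at most one. Hence $Y$ is tight, and $\Delta_j$ is at most the corresponding Gram determinant of the coefficients. By Lemma 3.2(a), that determinant is a product of independent $\chi^2_{d+i}$ variables, $i\le j$. This stochastic domination passes to weak limits. Every subsequential limit $P_\infty$ of $P_Y$ therefore satisfies (3.6), and $D(P_\infty\|\gamma)\ge\Lambda_h$.

For the second law, let $\perp$ denote projection off the columns of $X_1$. Then
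$$U^TX_1'=YX_1^TX_1'/n+U_\perp^TX'_\perp .$$
By tightness and the hypothesis, the first term tends to zero, $U_\perp^TU_\perp\to I$, and $(X'_\perp)^TX'_\perp/n\to I$, all in probability. Given $X_1$, the law of $U$ is invariant under rotations that fix the columns of $X_1$, because the noise is Gaussian. The density formula above, in dimension $n-p_1$, now shows that $U^TX_1'$ converges in law to $\gamma$. Lower semicontinuity in (D.1) proves (a). □

## Appendix E. Proof of Theorem 3.7

The argument is a matrix analogue of the minimization of Fisher information on an interval [Bickel, 1981], and uses the trigonometric identity behind the model of Sutherland [1971]. Left multiplication by $\Sigma^{-1/2}$ preserves divergences, so assume $X=U$.

Let $a_1\ge\dots\ge a_n$ be the log singular values of a matrix $M$, and put $a_{ij}=a_i-a_j$. For $\omega>0$ and $a_{1n}<\pi/\omega$, define, with sums over $i<j$,
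$$s=\sum\log\sin\omega a_{ij},\quad w=\sum\log\sinh a_{ij},\quad F=\sum\frac{\omega^2}{\sin^2\omega a_{ij}},\quad G=\sum\frac1{\sinh^2a_{ij}}.$$
Note that $F\ge G$. For distinct $i,j,k$, the cyclic sum of $\cot\omega a_{ij}\cot\omega a_{ik}$ is $-1$, and that of $\coth a_{ij}\coth a_{ik}$ is $1$. With $\nabla$ and $\nabla^2$ the gradient and Laplacian in $a$, this gives
$$|\nabla s|^2=2F-\omega^2c_n,\quad\nabla^2s=-2F,\quad|\nabla w|^2=2G+c_n,\quad\nabla^2w=-2G.\tag{E.1}$$

Write $\partial_Hu(M)=\frac d{dt}u(e^{tH}M)|_{t=0}$. For a scale-invariant function $u$ of the singular values,
$$\sum_H(\partial_Hu)^2=|\nabla u|^2,\qquad\sum_H\partial_H^2u=\nabla^2u+\nabla w\cdot\nabla u.\tag{E.2}$$
To check this, take $MM^T$ diagonal with distinct entries. Diagonal $H$ give the Euclidean terms. For $H=(e_ie_j^T+e_je_i^T)/\sqrt2$, the sum $a_i+a_j$ is constant and $\cosh a_{ij}(t)=\cosh(\sqrt2t)\cosh a_{ij}$. So the first derivatives vanish and $a_i''=-a_j''=\coth a_{ij}$.

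*Lower bound.* Take $\omega<\pi/\log\kappa$ and $u=s-w$. This function is smooth in $M$, even at repeated singular values, because $\log(\sin\omega x/\sinh x)$ is even and analytic for $|x|<\pi/\omega$. The condition number of $M=UB$ is at most $\kappa$. By scale invariance and compactness, the derivatives of $u$ along $e^{tH}M$ are bounded for small $t$.

Put $\phi=\partial_Hu$, and let $P_t$ be the law of $e^{tH}M$. Cauchy–Schwarz gives
$$(\mathbb E_t\phi-\mathbb E_0\phi)^2\le2(\mathbb E_t\phi^2+\mathbb E_0\phi^2)\int(\sqrt{dP_t}-\sqrt{dP_0})^2 .$$
Let $\mathcal J_H$ be the term of $\mathcal J$ belonging to $H$, which we may assume finite. Dividing by $t^2$ and letting $t\to0$ gives $(\mathbb E\,\partial_H\phi)^2\le\mathcal J_H\,\mathbb E\phi^2$. Hence $\mathcal J_H\ge-2\,\mathbb E\,\partial_H\phi-\mathbb E\phi^2$. Summing over $H$ and using (E.1) and (E.2), extended by continuity,
$$\mathcal J\ge c_n(1+\omega^2)+2\,\mathbb E(F-G)\ge c_n(1+\omega^2).$$
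Now let $\omega$ increase to $\pi/\log\kappa$.

*Upper bound.* Let $p=n$, $R=\log\kappa$, $\omega=\pi/R$ and $\beta>1$. Take $B=O_1\operatorname{diag}(e^{a_i})O_2$ with independent factors and $O_1,O_2\sim\pi_0$. Let $a$ have density proportional to $e^{\beta s-\bar a^2/2}$ on $\{a_1>\dots>a_n>a_1-R\}$, where $\bar a$ is the average of the $a_i$. Then $UB$ has the same law as $B$.

Haar measure on the invertible matrices is proportional to $e^w\,da\,dO_1\,dO_2$. Relative to it, $B$ has density $f\propto e^{\beta s-w-\bar a^2/2}$, which is continuous and is smooth where positive. Integrating $\partial_H\sqrt f$ along $e^{tH}B$ and using Cauchy–Schwarz gives $\mathcal J_H\le\mathbb E(\partial_H\log f)^2$. Traceless $H$ leave $\bar a$ unchanged, so
$$\mathcal J\le\mathbb E|\beta\nabla s-\nabla w|^2 .$$
Since $\beta>1$, integration by parts has no boundary terms. It gives $\beta\,\mathbb E|\nabla s|^2=2\,\mathbb EF$ and $\beta\,\mathbb E\,\nabla s\cdot\nabla w=2\,\mathbb EG$. With (E.1),
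$$2\,\mathbb EF=\frac{\beta\omega^2c_n}{\beta-1},\qquad\mathcal J\le c_n(1+\beta\omega^2)+2\,\mathbb E(F-G).\tag{E.3}$$

For $0<x<R$, the partial fraction expansions of the two functions give
$$\frac{\omega^2}{\sin^2\omega x}-\frac1{\sinh^2x}\le\frac1{(R-x)^2}+\frac{1+\omega^2}3 .$$
Place the $a_i$ on a circle of circumference $R$. The law of the $n$ gaps is invariant under cyclic shifts. Let $b_k$ be the expected inverse square of a sum of $k$ consecutive gaps. Convexity gives $b_k\le b_1/k^2$, and $(n-1)b_1\le\mathbb EF$.

For exactly $k$ pairs $i<j$, the length $R-a_{ij}$ is a sum of $k$ gaps. Therefore
$$\mathbb E\sum_{i<j}(R-a_{ij})^{-2}=\sum_{k<n}kb_k\le\frac{1+\log n}{n-1}\,\mathbb EF .$$
Substituting in (E.3),
$$\frac{\mathcal J}{c_n}\le1+\beta\omega^2+\frac{\beta\omega^2}{\beta-1}\cdot\frac{1+\log n}{n-1}+\frac{1+\omega^2}{n+1}.$$
The choice $\beta=1+\sqrt{(\log n)/n}$ completes the proof. □
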